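# Critical network sizes for the Voronoi approximation in random field estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the correlation function of a random field is raised to a large power $k$, the variance that a fixed sensor network explains at a point is governed by the nearest agent. We ask how many agents it takes to overturn this. We consider decreasing isotropic correlation functions, Hölder continuous at the origin, in dimension $d\ge2$. We give a necessary and sufficient condition on the network sizes $n_k$ for the nearest agent to determine the exponential rate of the explained variance, uniformly over all configurations. The condition is that a truncated logarithmic integral of the spectral tail tends to zero. With exact measurements, $o(k)$ agents are always allowed, $k$ agents are allowed if and only if the correlation is not analytic, and arbitrarily many are allowed if and only if a non-quasi-analyticity condition holds. Measurement noise of fixed variance replaces $n_k$ by $\log n_k$. We also prove a binomial bound valid for every $k$, whose Poisson limit is sharp for the Gaussian correlation with exact measurements. For correlations with a finite nonzero slope at the origin, we show that optimal coverings attain the optimal exponent when $n_k\to\infty$ and $n_k=o(k^d)$.

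## I. Introduction

*Problem statement:* A network that estimates a spatial random field should place its agents so that the largest prediction error is small. A common shortcut is to minimize the largest distance to the nearest agent. Its justification is that, under weak correlation, the other agents add little. However, a group of agents can estimate derivatives of the field and extrapolate from them, and the group becomes more powerful as it grows. This paper determines how large a network must be before distant agents can do exponentially better than the nearest one.

*Literature review:* Johnson, Moore, and Ylvisaker [1] replace the correlation $C$ by $C^k$ and show that, on a discrete space, minimax distance designs become G-optimal as $k\to\infty$. Graham and Cortés [2] treat continuous domains and connect the limit with the circumcenter Voronoi configurations of [3]. They also study coincident agents when the correlation has nonzero slope at the origin. In both [1] and [2] the number of agents is fixed, and the argument uses that the correlation matrix of a fixed configuration tends to the identity. This convergence is not uniform when agents approach each other. Infinite lattices are studied in [4] for the average error.

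The influence of distant data has also been studied for a fixed covariance. Stein [5], [6] gives conditions under which near observations screen out distant ones as the former approach the prediction site. Vazquez and Bect [7] show that data outside a ball cannot determine the field at its center if the spectral density has a polynomial lower bound. Yarotsky [8] proves the opposite for exponentially decaying spectral densities on the line, and bounds the kriging error for a class of analytic covariances. To our knowledge, the limit $k\to\infty$ has not been studied uniformly over configurations of growing size.

Several of our tools are classical. Logarithmic integrals govern quasi-analyticity, and our necessity proof adapts the argument behind Beurling's gap theorems [9, Ch. VII]. Our cutoff functions follow Ingham [10] and Hörmander [11, Secs. 1.3–1.4]. Lemma IV.3 is a trigonometric relative of Kergin interpolation [12]. The idea of eliminating agents one at a time in Theorem IV.1 comes from unambiguous discrimination of quantum states [13], [14].

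*Statement of contributions:* We work with simple kriging under the assumptions of Section II-B. Our main result, Theorem IV.5, characterizes the sequences of network sizes for which the nearest agent determines the exponential rate of the explained variance. The same sequences are exactly those for which the covering radius determines the rate of the maximum prediction error. No separation between agents is assumed, and both exact and noisy measurements are covered. Corollary IV.6 identifies analyticity and quasi-analyticity as the two dividing lines. Theorem IV.1 gives explicit bounds at finite $k$, of the kind requested in [2, Sec. VI]. Theorem IV.8 extends the optimality of coverings, on the logarithmic scale, to growing networks of $o(k^d)$ agents when the correlation has a finite nonzero slope at the origin.

*Organization:* Section II fixes the model and Section III formulates the question. Section IV contains the results, Section V applies them to standard correlations, and Section VI concludes. Appendix A proves three analytic lemmas.

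## II. Preliminaries

Throughout, $d\ge2$ and $\mathcal D\subset\mathbb R^d$ is compact with nonempty interior. We write $B(p,r)$ for the open Euclidean ball, $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ for a plane wave, and $\hat f(\xi)=\int f e_{-\xi}$ for the Fourier transform. The entrywise product of matrices is denoted by $\circ$. A *configuration* is a nonempty finite tuple $P=(p_1,\dots,p_n)$ of points, which may coincide.

### A. Voronoi cells and the covering radius

Let $\mathrm d(s,P)=\min_i\|s-p_i\|$. The minimum is attained by an agent whose Voronoi cell contains $s$. The *covering radius* of $P$ is
$$\mathcal H_{\rm DC}(P)=\max_{s\in\mathcal D}\mathrm d(s,P).$$
Minimizing it over $\mathcal D^n$ is the multi-circumcenter problem [3].

### B. Correlation functions and their spectra

We assume that $C(x)=g(\|x\|)$ is positive semidefinite on $\mathbb R^d$, where:

- $g:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $g(0)=1$;
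- $g$ is strictly decreasing where it is positive;
- $1-g(r)=O(r^\gamma)$ as $r\to0$, for some $\gamma>0$.

The last condition holds with $\gamma=1$ for the differentiable functions considered in [2]. We write $C_s=C(\cdot-s)$.

By Bochner's theorem, $C=\int e_\xi\,d\mu(\xi)$ for a rotation-invariant probability measure $\mu$. For $k\in\mathbb N$, the spectral measure of $C^k$ is the convolution power $\mu_k=\mu^{*k}$. Its tail is described by
$$T_k(t)=\mu_k(\|\xi\|>t),\qquad \omega_k(t)=-\log T_k(t)\in[0,\infty].$$
The function $\omega_k$ is nondecreasing.

The reproducing kernel Hilbert space $H_k$ of $C^k$ consists of the functions $f=\int e_\xi\,\phi(\xi)\,d\mu_k(\xi)$ with $\phi\in L^2(\mu_k)$. Its norm is $\|f\|_{H_k}=\|\phi\|_{L^2(\mu_k)}$, and $|f|\le\|f\|_{H_k}$ everywhere.

### C. The variance explained by simple kriging

The field has known mean and covariance $C^k$. Measurements have independent errors of variance $\tau^2\ge0$, which does not depend on $k$. Let $\Sigma^{(k)}_\tau=[C(p_i-p_j)^k]+\tau^2I$. The kriging error at $s$ is
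$$\sigma_k^2(s;P)=\min_{\lambda\in\mathbb R^n}\Big\{\Big\|C_s^k-\sum_i\lambda_iC_{p_i}^k\Big\|_{H_k}^2+\tau^2\|\lambda\|^2\Big\}.\tag{1}$$
This definition also covers coincident agents. The *explained variance* and the *maximum prediction error* are
$$Q_k(s;P)=1-\sigma_k^2(s;P),\qquad \mathcal M^{(k)}(P)=\max_{s\in\mathcal D}\sigma_k^2(s;P).$$
Using only the nearest agent gives
$$Q_k(s;P)\ge\frac{g(\mathrm d(s,P))^{2k}}{1+\tau^2}.\tag{2}$$

For a function $v$ defined at the points of $P$, set
$$\|v\|_{k,P}=\sup\Big\{\Big|\sum_i\lambda_iv(p_i)\Big| : \lambda\in\mathbb C^n,\ \lambda^*\Sigma^{(k)}_\tau\lambda\le1\Big\}.$$
This quantity satisfies the triangle inequality for sums and integrals. Expanding (1) shows that $Q_k(s;P)=\|C_s^k\|_{k,P}^2$.

**Lemma II.1** *The following bounds hold.*

*(a) $\|f\|_{k,P}\le\|f\|_{H_k}$.*

*(b) If $f=\int e_\xi\,h(\xi)\,d\xi$ with $h\in L^1$, and $\mu_k\ge W(\xi)\,d\xi$ with $W\geq0$, then $\|f\|_{k,P}^2\le\int_{h\ne0}|h|^2/W$.*

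*(c) If $\tau>0$, then $\|v\|_{k,P}\le\tau^{-1}\sqrt n\,\max_i|v(p_i)|$.*

*(d) $\|wv\|_{k+1,P}\le\|w\|_{H_1}\|v\|_{k,P}$.*

*Proof:* Parts (a)–(c) follow from the Cauchy–Schwarz inequality and the identity
$$\lambda^*\Sigma_\tau^{(k)}\lambda=\int\Big|\sum_i\lambda_ie_\xi(p_i)\Big|^2d\mu_k(\xi)+\tau^2\|\lambda\|^2.$$
For (d), assume $\|w\|_{H_1}=1$ and let $\mathbf w=(w(p_i))_i$. Then $\bar{\mathbf w}\mathbf w^T\preceq\Sigma_0^{(1)}$. The Schur product theorem gives
$$(\bar{\mathbf w}\mathbf w^T)\circ\Sigma^{(k)}_\tau\preceq\Sigma_0^{(1)}\circ\Sigma_\tau^{(k)}=\Sigma_\tau^{(k+1)}.$$
Hence $\lambda\circ\mathbf w$ is admissible for $\|\cdot\|_{k,P}$ whenever $\lambda$ is admissible for $\|\cdot\|_{k+1,P}$. ■

## III. Problem statement

Let $n_k\in\mathbb N\cup\{\infty\}$, and let $\mathcal P_k$ be the set of configurations in $\mathcal D$ with at most $n_k$ agents. We say that the *Voronoi law* holds for $(n_k)$ if
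$$\lim_{k\to\infty}\ \sup_{P\in\mathcal P_k}\ \sup_{s\in\mathcal D}\Big|Q_k(s;P)^{1/2k}-g(\mathrm d(s,P))\Big|=0.\tag{3}$$
For network design, the relevant statement is the formally weaker
$$\lim_{k\to\infty}\ \sup_{P\in\mathcal P_k}\Big|\big(1-\mathcal M^{(k)}(P)\big)^{1/2k}-g(\mathcal H_{\rm DC}(P))\Big|=0.\tag{4}$$
Uniformity in $P$ matters because optimal configurations change with $k$. The case $n_k=\infty$ includes agents that sample arbitrarily often along their trajectories.

Our goal is to find all sequences for which (3) and (4) hold. The answer involves the *effective size*
$$N_k=\begin{cases}n_k,&\tau=0,\\ 1+\log n_k,&\tau>0,\end{cases}$$
and the truncated logarithmic integral
$$J_k(N)=\int_0^\infty\frac{\min\{\omega_k(t),N\}}{k^2+t^2}\,dt.\tag{5}$$
We will often use the elementary bounds
$$J_k(N)\le\frac{\pi N}{2k},\qquad \frac1{k+y}\le\int_y^\infty\frac{dt}{k^2+t^2}\le\frac2{k+y}\quad(y\ge0).\tag{6}$$

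## IV. Network sizes that preserve the Voronoi law

Section IV-A gives a bound at finite $k$. Section IV-B proves the main theorem, and Section IV-C derives its consequences. Section IV-D treats covering radii that tend to zero.

### A. The explained variance is bounded by a binomial tail

**Theorem IV.1 (Finite-$k$ bound)** *Let $P$ have $n$ agents, let $\mathrm d(s,P)\ge r$, and put $\varrho=g(r)^2$. Then*
$$Q_k(s;P)\le\sum_{j=0}^{\min\{n-1,k\}}\binom kj(1-\varrho)^j\varrho^{k-j}.\tag{7}$$
*If $g(r)>0$ and $C^{1/m}$ is positive semidefinite for all $m\in\mathbb N$, then*
$$Q_k(s;P)\le g(r)^{2k}\sum_{j=0}^{n-1}\frac{(2k|\log g(r)|)^j}{j!}.\tag{8}$$
*For $g(r)=e^{-r^2}$ and $\tau=0$, the right side of (8) is the supremum of $Q_k(s;P)$ over all $P\in(\mathbb R^d)^n$ with $\mathrm d(s,P)\ge r$.*

*Proof:* Noise can only decrease $Q_k$, so let $\tau=0$. Let $R$ be the correlation matrix of $(s,p_1,\dots,p_n)$ under $C$, indexed from $0$ to $n$. Then
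$$\sigma_k^2(s;P)=\min\{\lambda^TR^{\circ k}\lambda:\lambda_0=1\}.$$
We use this formula also for $n=0$, and for $k=0$, where $R^{\circ0}$ is the matrix of ones.

Let $u$ be the column of $R$ that belongs to $p_1$. The matrix $R'=R-uu^T$ is positive semidefinite, its row $1$ vanishes, and $R'_{00}=1-u_0^2$. Let $w$ be column $0$ of $R'$ divided by $\sqrt{R'_{00}}$, or zero if $R'_{00}=0$. Then $ww^T\preceq R'$, $w_0^2=1-u_0^2$, and $w_1=0$. The Schur product theorem gives
$$R^{\circ k}\succeq(uu^T+ww^T)\circ R^{\circ(k-1)}.$$
With $\overline P=(p_2,\dots,p_n)$, it follows that
$$\sigma_k^2(s;P)\ge u_0^2\,\sigma_{k-1}^2(s;P)+(1-u_0^2)\,\sigma_{k-1}^2(s;\overline P).$$
We may replace $u_0^2$ by $\varrho$, because $u_0^2\le\varrho$ and $\sigma_{k-1}^2(s;P)\le\sigma_{k-1}^2(s;\overline P)$.

The probability that a $\mathrm{Binomial}(k,1-\varrho)$ variable is at least $n$ satisfies the resulting recursion with equality. It equals $1$ for $n=0$ and $0$ for $k=0<n$. Induction on $k$ proves (7). Applying (7) to $C^{1/m}$ with exponent $km$, and letting $m\to\infty$, proves (8).

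For sharpness, take $s=0$ and place the agents at distances $r,r+h,\dots,r+(n-1)h$ along a ray. The spectral measure along this line is normal with variance $2k$. In its $L^2$ space, divided differences show that the span of the observations converges, as $h\downarrow0$, to $e^{\mathrm irt}$ times the polynomials of degree less than $n$. The coefficient of $e^{-\mathrm irt}$ along the $j$th orthonormal Hermite polynomial has squared modulus $e^{-2kr^2}(2kr^2)^j/j!$. Summing over $j<n$ gives the right side of (8). ■

A union bound in (7), together with (2), shows that for $k\ge n$ and every $P\in\mathcal D^n$,
$$\frac{g(\mathcal H_{\rm DC}(P))^{2k}}{1+\tau^2}\le1-\mathcal M^{(k)}(P)\le\binom k{n-1}g(\mathcal H_{\rm DC}(P))^{2(k-n+1)}.$$
This bounds explicitly how much any configuration can gain over a solution of the multi-circumcenter problem.

### B. A logarithmic integral decides the Voronoi law

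To go beyond $n=o(k)$ we must use the spectrum. The first lemma allows us to discard a small part of $C_s$.

**Lemma IV.2** *Let $C_s=u+w$ with $\|u\|_{H_1}\le1$ and $\|w\|_{H_1}\le\eta\le1$. Suppose that $\|u^j\|_{j,P}\le D\theta^j$ for $k/2\le j\le k$. Then*
$$Q_k(s;P)^{1/2k}\le D^{1/k}(\theta+\eta)+2\sqrt\eta.$$

*Proof:* By Lemma II.1(a) and (d), $\|u^jw^{k-j}\|_{k,P}$ is at most $D\theta^j\eta^{k-j}$ for $j\ge k/2$, and at most $\eta^{k/2}$ for $j<k/2$. The binomial formula gives $\|C_s^k\|_{k,P}\le D(\theta+\eta)^k+(2\sqrt\eta)^k$. Now take $k$th roots. ■

The second lemma says that $n$ agents cannot distinguish a high frequency from a combination of frequencies of size at most $n$.

**Lemma IV.3 (Aliasing)** *Let $P$ have at most $n$ agents and let $\|\xi\|\ge n$. Then $e_\xi$ agrees on $P$ with a sum $\sum_{l<n}a_le_{\xi_l}$, where $\|\xi_l\|\le n$ and $\sum_l|a_l|\le(4e\|\xi\|/n)^n$.*

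*Proof:* Repeat points so that there are exactly $n$. Put $M=\lceil\|\xi\|\rceil$ and $z_i=e_{\xi/M}(p_i)$. By Newton's interpolation formula, the remainder of $z^M$ modulo $\prod_i(z-z_i)$ is
$$\sum_{l=0}^{n-1}h_{M-l}(z_1,\dots,z_{l+1})\prod_{i\le l}(z-z_i).$$
Here $h_{M-l}$ is the sum of all $\binom Ml$ monomials of degree $M-l$ in its arguments. Since $|z_i|=1$, the moduli of the coefficients of the remainder sum to at most
$$\sum_{l<n}\binom Ml2^l\le(2eM/n)^n\le(4e\|\xi\|/n)^n.$$
Substituting $z=e_{\xi/M}(x)$ gives the claim, with $\xi_l=l\xi/M$. ■

Let $\varphi$ be the characteristic function of the uniform distribution on a ball about the origin, of radius at most $1$. It is entire, and $|\varphi|\le1$ on $\mathbb R^d$. We fix the radius so small that $|\varphi|\ge1/2$ at all points of $\mathbb C^d$ within distance $1$ of $\mathcal D$.

**Proposition IV.4 (Norms of plane waves)** *Assume that all $n_k$ are finite and $J_k(N_k)\to0$. Let $\epsilon>0$. For all large $k$ there is a nondecreasing function $\Theta_k\ge0$ such that*
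$$\int_0^\infty\frac{\Theta_k(t)}{k^2+t^2}\,dt\le\epsilon,\qquad \|\varphi e_\xi\|_{j,P}\le e^{\Theta_k(\|\xi\|)}$$
*for all $\xi\in\mathbb R^d$, $P\in\mathcal P_k$, and $k/2\le j\le k$.*

*Proof:* Write $N=N_k\ge1$. By Lemmas II.1(b) and A.2, there is a constant $K\ge1$ such that, for $k\ge10$, $k/2\le j\le k$, and every configuration,
$$\log\|\varphi e_\xi\|_{j,P}\le\Omega_k(\|\xi\|),\qquad\Omega_k(t)=K\log k+K\omega_k(5t+K).\tag{9}$$
We first show that, for each fixed $a\ge1$,
$$\omega_k(aN)=o(k+N),\qquad\int_0^{aN}\frac{\omega_k(t)}{k^2+t^2}\,dt\to0.\tag{10}$$
By passing to subsequences, it suffices to consider two cases.

- If $N/k\to0$, Lemma A.1(c) with a small fixed $b$ gives $\omega_k(aN)=O(N)=o(k)$. Both claims follow.
- If $N/k$ is bounded away from zero, (6) gives $\min\{\omega_k(aN),N\}\le(k+aN)J_k(N)=o(N)$. Hence $\omega_k(aN)=o(N)$, and the integral in (10) is eventually at most $J_k(N)$.

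We have $5aN+K\le(5a+K)N$, and $k^2+(5t+K)^2\le50(k^2+t^2)$ for $k\ge K$. Therefore (10) also holds with $\Omega_k$ in place of $\omega_k$.

Choose $a\ge1$ with $(1+\log(4ea))/a\le\epsilon/2$, and define
$$\Theta_k(t)=\begin{cases}\Omega_k(t),&t\le aN,\\ \Omega_k(aN)+N\log(4et/N),&t>aN.\end{cases}$$
For $\|\xi\|\le aN$, the required norm bound is (9). For $\|\xi\|>aN$ and $\tau=0$, it follows from Lemma IV.3 and (9). For $\|\xi\|>aN$ and $\tau>0$, Lemma II.1(c) bounds the norm by $e^N/\tau$. This suffices once $K\log k\ge-\log\tau$. Finally,
$$\int_0^\infty\frac{\Theta_k(t)}{k^2+t^2}\,dt\le\int_0^{aN}\frac{\Omega_k(t)}{k^2+t^2}\,dt+\frac{2\Omega_k(aN)}{k+aN}+\frac{1+\log(4ea)}a,$$
and the first two terms tend to zero. ■

We can now prove the main result.

**Theorem IV.5 (Characterization of the Voronoi law)** *Under the assumptions of Section II, for every $\tau\ge0$ and every sequence $(n_k)$, the following are equivalent:*

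*(i) the Voronoi law (3) holds;*

*(ii) the limit (4) holds;*

*(iii) $J_k(N_k)\to0$ as $k\to\infty$.*

*Proof:* Minimizing over $s$ shows that (i) implies (ii).

**(iii) implies (i).** By (2), only the upper bound on $Q_k$ is needed. Any failure of (3) is witnessed by a sequence of finite configurations, and $J_k$ is nondecreasing in $N$. We may therefore assume that all $n_k$ are finite.

Fix $\eta\in(0,1)$. Choose $R$ with $T_1(R)\le\eta^2$, and $\delta\in(0,1]$ with $e^{R\delta}-1\le\eta$. Given $s\in\mathcal D$ and $P\in\mathcal P_k$, write $C_s=u+w$ with
$$u(x)=\int_{\|\xi\|\le R}e_\xi(x-s)\,d\mu(\xi).$$
Then $\|u\|_{H_1}\le1$ and $\|w\|_{H_1}\le\eta$. The function $u$ is entire, and $|u(z)-u(x)|\le\eta$ whenever $x$ is real and $\|z-x\|\le\delta$. Hence, on the complex $\delta$-neighborhood of $P$,
$$|u|\le\theta:=g(\mathrm d(s,P))+2\eta.$$

Let $\epsilon_0$ and $B_0$ be the constants of Lemma A.3 for this $\delta$, and put $\epsilon=\min\{\epsilon_0,\eta\}$. For large $k$ and $k/2\le j\le k$, apply that lemma to $v=u^j/(2\theta^j\varphi)$, with $\Theta_k$ from Proposition IV.4. It gives $u^j=2\theta^j\int\varphi e_\xi\,h(\xi)\,d\xi$ on $P$, and so
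$$\|u^j\|_{j,P}\le2\theta^j\int|h(\xi)|e^{\Theta_k(\|\xi\|)}d\xi\le2B_0k^de^{2\eta k}\theta^j.$$
Lemma IV.2 now yields, uniformly in $s$ and $P$,
$$Q_k(s;P)^{1/2k}\le(2B_0k^d)^{1/k}e^{2\eta}\big(g(\mathrm d(s,P))+3\eta\big)+2\sqrt\eta.$$
Letting $k\to\infty$ and then $\eta\to0$ proves (i).

**(ii) implies (iii).** Suppose that $J_k(N_k)$ is bounded away from zero along a subsequence. All limits below are taken along it. By monotone convergence, we may replace infinite values of $n_k$ by finite ones and keep this property. By (6), $N=N_k\to\infty$.

Translate so that $0$ is interior to $\mathcal D$, and identify $\mathbb R$ with the first coordinate axis. Fix, in this order:

- $b\in(0,1/2]$ with $\overline B(0,b)\subset\mathcal D$ and $g(b)>0$;
- $\delta\in(0,b/2]$;
- $\beta\in(0,1]$ with $g(\delta)<e^{-3\beta\delta}$;
- $\eta\in(0,\delta)$ with $g(2\eta)\ge e^{-\beta\delta}$.

The estimates below hold for all large $k$.

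*Step 1: a configuration with one hole.* Let $m=\lfloor N/4\rfloor\ge N/5$. Take the $m$ Chebyshev nodes of each of the segments $[\delta,b]$ and $[-b,-\delta]$, and put $q=\lfloor n_k/4m\rfloor\ge1$ agents at each node. Add a fixed finite $\eta/4$-net of $\mathcal D\setminus B(0,\delta)$, contained in that set. The resulting configuration $P$ belongs to $\mathcal P_k$, and $\mathcal H_{\rm DC}(P)\ge\delta$.

Let $s$ maximize $\sigma_k^2(\cdot\,;P)$ over $\mathcal D$. By (ii), $Q_k(s;P)^{1/2k}\le g(\delta)+o(1)$. Then (2) forces $\mathrm d(s,P)>\delta-\eta/2$. Since $\mathrm d(s,P)\le\max\{\delta-\|s\|,0\}+\eta/4$, we get $\|s\|<\eta$.

Let $\lambda$ attain the minimum in (1), and put $F=C_s^k-\sum_i\lambda_iC_{p_i}^k$. The normal equations give $F(p_i)=\tau^2\lambda_i$ and $\lambda^T\Sigma_\tau^{(k)}\lambda=Q_k(s;P)$. Therefore
$$\|F\|_{H_k}\le1,\qquad|F-C_s^k|\le Q_k(s;P)^{1/2}\le e^{-3\beta\delta k},\qquad\sum_iF(p_i)^2\le\tau^2.\tag{11}$$
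At each node, $|F|\le\tau/\sqrt q\le e^{-N/4}$. This is trivial for $\tau=0$, and for $\tau>0$ it follows from $q\ge e^{N-1}/2N$.

On the axis, $F(x)=\int e^{\mathrm itx}d\nu(t)$ for a complex measure $\nu$. The Cauchy–Schwarz inequality gives
$$|\nu|(\mathbb R)\le1,\qquad|\nu|(|t|>y)\le T_k(y)^{1/2}.\tag{12}$$

*Step 2: $F$ is small on both segments.* We use two standard facts [15]. For $m$ Chebyshev nodes on a segment of length at most $b$, the nodal polynomial is bounded by $2(b/4)^m$, and the Lebesgue constant is at most $1+\log m$.

Put $y_0=m/b$. For $|t|\le y_0$, the interpolation error of $e^{\mathrm itx}$ is at most $2(b|t|/4)^m/m!\le2(e/4)^m$. For other $t$ it is at most $2+\log m$. Hence, on both segments,
$$|F|\le(1+\log m)e^{-N/4}+2(e/4)^m+(2+\log m)T_k(y_0)^{1/2}.$$
Each of the first two terms is at most $e^{-N/16}$. By Lemma A.1(a), $(2+\log m)T_k(y_0)^{1/4}\le k^{1/4}$. Thus
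$$|F(x)|\le ke^{-N'/16}\quad\text{for }\delta\le|x|\le b,\qquad N':=\min\{N,\omega_k(y_0)\}.\tag{13}$$

*Step 3: the transform of $F$ over the hole is small.* Let
$$G(z)=\int_{-\delta}^\delta F(x)e^{-\mathrm izx}dx.$$
Fix $t\in\mathbb R$ and put $l=\lfloor b|t|/8e\rfloor$. Let $\psi$ be the indicator of $[-3b/4,3b/4]$, convolved $l$ times with the uniform density on $[-b/4l,b/4l]$. If $l=0$, there is no convolution. Then $0\le\psi\le1$, $\psi=1$ on $[-\delta,\delta]$, and $\psi=0$ outside $[-b,b]$. Moreover $|\hat\psi|\le1$, and $|\hat\psi(y)|\le e^{-l}$ for $|y|\ge|t|/2$.

Since $\widehat{\psi F}(t)=\int\hat\psi(t-y)\,d\nu(y)$, the bounds (12) and (13) give
$$|G(t)|\le ke^{-N'/16}+e^{-l}+T_k(|t|/2)^{1/2}\le5k\exp\Big(-\frac b{16}\,\vartheta_k(|t|/2)\Big),\tag{14}$$
where $\vartheta_k(t)=\min\{\omega_k(t),N',t\}$.

*Step 4: the Poisson–Jensen inequality.* Put
$$I_k=\int_0^\infty\frac{\vartheta_k(t)}{k^2+t^2}\,dt.$$
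The entire function $e^{\mathrm i\delta z}G(z)$ is bounded in the upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values [9, Ch. III]. At $z=\mathrm i\beta k$, using (14) and $\beta\le1$, we obtain
$$\log|G(\mathrm i\beta k)|\le\beta\delta k+\frac{\beta k}\pi\int_{\mathbb R}\frac{\log|G(t)|}{\beta^2k^2+t^2}\,dt\le\beta\delta k+\log(5k)-\frac{\beta bk}{16\pi}I_k.$$
On the other hand, $C_s^k$ is nonnegative, and it is at least $g(2\eta)^k$ on $[0,\eta]$. By (11),
$$G(\mathrm i\beta k)=\int_{-\delta}^\delta F(x)e^{\beta kx}dx\ge\eta e^{-\beta\delta k}-e^{-2\beta\delta k}.$$
Comparing the two bounds gives $\limsup I_k\le32\pi\delta/b$. The quantity $I_k$ does not depend on $\delta$, $\beta$, or $\eta$. Hence $I_k\to0$.

*Step 5: removing the truncations.* Fix $\epsilon>0$. If $\min\{\omega_k(t_0),N'\}\ge t_0$ for some $t_0\ge\epsilon k$, then (6) gives $I_k\ge\epsilon/(1+\epsilon)$. This is impossible for large $k$. Hence $\min\{\omega_k,N'\}$ equals $\vartheta_k$ on $[\epsilon k,\infty)$ and is at most $\epsilon k$ on $[0,\epsilon k]$. It follows that $J_k(N')\le I_k+\epsilon^2$, and so $J_k(N')\to0$.

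The functions $\min\{\omega_k,N\}$ and $\min\{\omega_k,N'\}$ agree on $[0,y_0]$. Therefore
$$J_k(N)\le J_k(N')+N/y_0\le J_k(N')+5b.$$
Since $b$ can be arbitrarily small, $J_k(N)\to0$. This contradicts the choice of the subsequence. ■

### C. Analyticity and quasi-analyticity separate three regimes

Recall that $C$ is real analytic on $\mathbb R^d$ if and only if $\int e^{a\|\xi\|}d\mu<\infty$ for some $a>0$ [16, Ch. 7].

**Corollary IV.6 (Three regimes)**

*(a) If $N_k=o(k)$, the Voronoi law holds.*

*(b) If $C$ is real analytic, the law holds only when $N_k=o(k)$. If $C$ is not real analytic, it holds whenever $N_k=O(k)$.*

*(c) The law holds with $n_k=\infty$ if and only if*
$$\int_1^\infty\frac{\omega_1(t)}{t^2}\,dt<\infty.\tag{15}$$
*Condition (15) holds whenever $g$ has a finite nonzero derivative at $0$.*

*Proof:* Part (a) follows from (6).

For (b), suppose first that $M=\int e^{a\|\xi\|}d\mu<\infty$. Then $T_k(t)\le M^ke^{-at}$, so $\omega_k(t)\ge k$ for $t\ge Rk$, where $R=(1+\log M)/a$. By (6),
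$$J_k(N_k)\ge\frac{\min\{k,N_k\}}{(1+R)k},$$
which proves the first claim. If $\mu$ has no exponential moment, then $\liminf_{t\to\infty}\omega_1(t)/t=0$. Fix $R>0$. For $b\ge R$, Lemma A.1(c) gives
$$\limsup_{k\to\infty}\frac{\omega_k(Rk)}k\le\frac{R\,(\omega_1(2b)+a_d)}b,$$
and hence $\omega_k(Rk)=o(k)$. The second claim follows from $J_k(N_k)\le\pi\omega_k(Rk)/2k+N_k/Rk$, since $R$ is arbitrary.

For (c), Lemma A.1(b) gives $\omega_k\le\omega_1+\log2$. Under (15), dominated convergence yields $J_k(\infty)\to0$. The same lemma gives $\omega_k(kt)\ge\omega_1(t)-\log(2k)$. If (15) fails, then $J_k(\infty)=\infty$ for every $k$. The last assertion follows from Lemma A.1(d). ■

Since (4) is uniform, it survives arbitrary constraints on the network.

**Corollary IV.7 (Constrained networks)** *Assume $J_k(N_k)\to0$ and $g(\operatorname{diam}\mathcal D)>0$. Let $\mathcal A_k\subset\mathcal P_k$, and let $P_k\in\mathcal A_k$ satisfy*
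$$1-\mathcal M^{(k)}(P_k)\ge e^{-o(k)}\sup_{P\in\mathcal A_k}\big(1-\mathcal M^{(k)}(P)\big).$$
*Then $\mathcal H_{\rm DC}(P_k)-\inf_{\mathcal A_k}\mathcal H_{\rm DC}\to0$.*

*Proof:* Take $2k$th roots, apply (4), and use that $g$ restricted to $[0,\operatorname{diam}\mathcal D]$ has a uniformly continuous inverse. ■

For example, under (15), $\mathcal A_k$ may consist of all finite samples taken along curves in $\mathcal D$ of a given total length.

### D. Coverings attain the optimal exponent in dense networks

If $n_k\to\infty$ and the agents are unconstrained, the optimal covering radius tends to zero, and (4) does not resolve its size. Under the slope condition of [2], we can work at the scale of the covering radius itself.

**Theorem IV.8 (Dense networks)** *Assume that $g'(0)=-\kappa$ with $0<\kappa<\infty$.*

*(a) Let $r_k\to0$ and $kr_k\to\infty$. Over configurations in $\mathbb R^d$ of all sizes,*
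$$\sup\{Q_k(s;P):\mathrm d(s,P)\ge r_k\}=\exp\big(-(2\kappa+o(1))\,kr_k\big).$$

*(b) Let $n_k\to\infty$ and $n_k=o(k^d)$. Let $P_k^{\rm mcc}$ minimize $\mathcal H_{\rm DC}$ over $\mathcal D^{n_k}$, with minimum $h_k$. If $P_k\in\mathcal D^{n_k}$ and $\mathcal M^{(k)}(P_k)\le\mathcal M^{(k)}(P_k^{\rm mcc})$, then*
$$\mathcal H_{\rm DC}(P_k)\sim h_k,\qquad-\log\big(1-\mathcal M^{(k)}(P_k)\big)\sim2\kappa kh_k.$$

*Proof:* (a) The lower bound follows from (2). For the upper bound, take $s=0$, $m=\lceil1/r_k\rceil$, and $l=\lfloor k/m\rfloor\sim kr_k$. Put $\tilde C(x)=C(r_kx)^m$, and mark its associated objects with tildes. The configuration $\tilde P=P/r_k$ avoids $B(0,1)$. By Lemma II.1(d),
$$Q_k(0;P)\le Q_{ml}(0;P)=\tilde Q_l(0;\tilde P).$$

For large $k$, Lemma A.1(a) with $\gamma=1$ gives $\tilde T_j(t)\le2Aj/t$. Also $\tilde g(r)\le e^{-\kappa r/2}$ on $[0,1]$. Lemmas A.1(b), A.1(d), and A.2 therefore apply to $\tilde C$ with constants independent of $k$. They give an integer $K>d$ such that
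$$\tilde\mu_j\ge l^{-K}(1+\|\xi\|)^{-K}d\xi\qquad(l/2\le j\le l).\tag{16}$$

Fix $\eta\in(0,1)$. Since $\tilde C(x)\to e^{-\kappa\|x\|}$, the measures $\tilde\mu$ converge weakly to a Cauchy distribution. Hence there is $R\ge1$ such that the annulus $1/R\le\|\xi\|\le R$ has $\tilde\mu$-mass at least $1-\eta^2$ for large $k$. Write $\tilde C=u+w$, where $u$ is the contribution of this annulus. Then $\|u\|_{\tilde H_1}\le1$ and $\|w\|_{\tilde H_1}\le\eta$.

The derivatives of $u$ of order $q$ are bounded by $R^q$. With $\delta=\eta/R$, it follows that for large $k$,
$$|u(x)|\le\theta:=e^{-\kappa}+3\eta\qquad\text{for }\|x\|\ge1-\delta.$$
The Fourier transform of the uniform measure on the unit sphere is $O(\|x\|^{-1/2})$, since $d\ge2$. Thus $|u(x)|=O((1+\|x\|)^{-1/2})$, and $u^{d+1}$ is bounded in $L^2$, uniformly in $k$.

Let $\psi$ be smooth, equal to $0$ on $B(0,1-\delta)$ and to $1$ outside $B(0,1)$. Every derivative of $\psi u^j$ of order at most $K$ is $O(l^K\theta^{j-K-d-1}|u|^{d+1})$. Since $\psi u^j=u^j$ on $\tilde P$, Lemma II.1(b), (16), and Plancherel's theorem give
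$$\|u^j\|_{j,\tilde P}=O(l^{2K}\theta^j)\qquad(l/2\le j\le l).$$
By Lemma IV.2, uniformly in $\tilde P$,
$$\tilde Q_l(0;\tilde P)^{1/2l}\le e^{-\kappa}+4\eta+2\sqrt\eta+o(1).$$
Letting $\eta\to0$ proves (a).

(b) A volume bound and a grid construction show that $h_k$ is of order $n_k^{-1/d}$. Thus $h_k\to0$ and $kh_k\to\infty$. By (2),
$$1-\mathcal M^{(k)}(P_k)\ge1-\mathcal M^{(k)}(P_k^{\rm mcc})\ge\exp\big(-(2\kappa+o(1))kh_k\big).$$
Part (a) with $r_k=h_k$ gives the matching upper bound. For any $\epsilon>0$, part (a) with $r_k=(1+\epsilon)h_k$ excludes $\mathcal H_{\rm DC}(P_k)\ge(1+\epsilon)h_k$ for large $k$. ■

The condition $n_k=o(k^d)$ says that the optimal covering radius is large compared with the correlation length $1/k$.

## V. Examples

Corollary IV.6 gives the exact range of the Voronoi law for standard models.

| Correlation | Exact measurements | Noisy measurements |
|---|---|---|
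| Exponential; spherical ($d\le3$) | all $n_k$ | all $n_k$ |
| Matérn, any smoothness | all $n_k$ | all $n_k$ |
| Gaussian; rational quadratic | $n_k=o(k)$ | $\log n_k=o(k)$ |

The first row has nonzero slope at the origin, the second has polynomial spectral tails, and the third is analytic. Smooth Matérn models have $g'(0)=0$. Thus the slope condition used in [2] for coincident agents is sufficient for the Voronoi law, but not necessary.

For $g(r)=e^{-r^2}$ and $\tau=0$, Theorem IV.1 measures the failure exactly. Let $n_k/k\to\alpha>0$. Stirling's formula gives
$$\lim_{k\to\infty}\ \sup_{\substack{P\in(\mathbb R^d)^{n_k}\\ \mathrm d(s,P)\ge r}}Q_k(s;P)^{1/2k}=\begin{cases}e^{-r^2}\,(2er^2/\alpha)^{\alpha/2},&\alpha<2r^2,\\ 1,&\alpha\ge2r^2.\end{cases}$$
For $r>0$, every $\alpha>0$ improves on the rate $e^{-r^2}$ of a single agent.

## VI. Conclusions

For the correlations of Section II-B, the single condition $J_k(N_k)\to0$ decides whether Voronoi geometry gives the exponential rate of the explained variance for all configurations of at most $n_k$ agents. In this criterion, exponentially many noisy agents count as much as linearly many exact ones.

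When the condition fails, some configurations perform exponentially better than their covering radius predicts. We have not shown that unconstrained optimal coverings are then poor designs. It also remains open to find the sharp subexponential factor in Theorem IV.8(a), and a corresponding criterion for the generalized prediction variance of [2].

## References

[1] M. E. Johnson, L. M. Moore, and D. Ylvisaker, "Minimax and maximin distance designs," *Journal of Statistical Planning and Inference*, vol. 26, pp. 131–148, 1990.

[2] R. Graham and J. Cortés, "Asymptotic optimality of multicenter Voronoi configurations for random field estimation," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, 2009. Section numbers refer to the version of July 17, 2007.

[3] J. Cortés and F. Bullo, "Coordination and geometric optimization via distributed dynamical systems," *SIAM Journal on Control and Optimization*, vol. 44, no. 5, pp. 1543–1574, 2005.

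[4] H. R. Künsch, E. Agrell, and F. A. Hamprecht, "Optimal lattices for sampling," *IEEE Transactions on Information Theory*, vol. 51, no. 2, 2005.

[5] M. L. Stein, "The screening effect in kriging," *Annals of Statistics*, vol. 30, no. 1, pp. 298–323, 2002.

[6] M. L. Stein, "When does the screening effect hold?," *Annals of Statistics*, vol. 39, no. 6, pp. 2795–2819, 2011.

[7] E. Vazquez and J. Bect, "Pointwise consistency of the kriging predictor with known mean and covariance functions," arXiv:0912.1479, 2009.

[8] D. Yarotsky, "Examples of inconsistency in optimization by expected improvement," arXiv:1109.1320, 2011.

[9] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[10] A. E. Ingham, "A note on Fourier transforms," *Journal of the London Mathematical Society*, vol. 9, pp. 29–32, 1934.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 2nd ed., 1990.

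[12] P. Kergin, "A natural interpolation of $C^K$ functions," *Journal of Approximation Theory*, vol. 29, pp. 278–293, 1980.

[13] S. J. van Enk, "Unambiguous state discrimination of coherent states with linear optics: Application to quantum cryptography," arXiv:quant-ph/0207138, 2002.

[14] A. Chefles, "Unambiguous discrimination between linearly dependent states with multiple copies," *Physical Review A*, vol. 64, 062305, 2001.

[15] T. J. Rivlin, *Chebyshev Polynomials*. Wiley, 2nd ed., 1990.

[16] E. Lukacs, *Characteristic Functions*. Griffin, 2nd ed., 1970.

## Appendix A. Spectral estimates and cutoff functions

The lemmas below use only the assumptions of Section II.

**Lemma A.1 (Spectral tails)** *There are a constant $A\ge1$ and a dimensional constant $a_d$ such that:*

*(a) $T_k(t)\le Akt^{-\gamma}$ for $t>0$.*

*(b) $T_l\le2T_m$ for $l\le m$. If $q\in\mathbb N$ and $k\le qm$, then $T_k(qt)\le2qT_m(t)$.*

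*(c) $\omega_k(t)\le(1+t/b)(\omega_1(2b)+a_d)$ for $b>0$ and $0\le t\le bk$. The right side is finite for small $b$.*

*(d) If (a) holds with $\gamma=1$, and $1-g(r)\ge cr$ on $[0,1]$ with $c>0$, then $T_1(t)\ge c^2/(8At)$ for $t\ge1$.*

*Proof:* (a) Let $X$ be a standard normal vector. Then
$$(1-e^{-1/2})T_k(t)\le\int\big(1-e^{-\|\xi\|^2/2t^2}\big)d\mu_k=E[1-C(X/t)^k]\le k\,E[1-C(X/t)].$$
The claim follows because $1-g(r)$ is bounded by a multiple of $r^\gamma$ for all $r$.

(b) Let $S_k$ be a random walk with steps distributed as $\mu$. Write $S_m=S_l+Y$, where $Y$ is symmetric and independent of $S_l$. The first claim follows from $\|S_l\|\le\max\|S_l\pm Y\|$. For the second, split $S_k$ into at most $q$ blocks of at most $m$ steps.

(c) By isotropy, the first coordinate of a step exceeds $b$ with probability at least $c_dT_1(2b)$, where $c_d>0$. Let $l=\max\{1,\lceil t/b\rceil\}\le k$. By (b), $T_k(t)\ge\frac12(c_dT_1(2b))^l$. Since $C$ is not constant, $T_1(2b)>0$ for small $b$.

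(d) By (a), $\int_{\|\xi\|\le t}\|\xi\|^2d\mu\le\int_0^t2yT_1(y)\,dy\le2At$. Hence, for $r\le1$,
$$cr\le\int(1-\cos r\xi_1)\,d\mu\le Ar^2t+2T_1(t).$$
Take $r=c/(2At)$. ■

The next lemma turns a tail bound into a density bound. It relies on isotropy and on $d\ge2$.

**Lemma A.2 (Spectral density)** *There is a constant $K$, depending only on $d$, $\gamma$, and $A$, such that for $k\ge10$, $k/2\le j\le k$, and $t>0$,*
$$\mu_j\ge\exp\big(-K\log k-K\omega_k(5t+K)\big)\,d\xi\qquad\text{on }B(0,t).$$

*Proof:* Here $c$ denotes positive constants that depend only on $d$, $\gamma$, and $A$. Put $m=\lfloor j/2\rfloor\ge k/5$. We first show that
$$\mu_{2m}\ge c\,m^{-d/\gamma}T_m(t)^{2+d/\gamma}d\xi\qquad\text{on }B(0,t).\tag{17}$$
Assume $T_m(t)>0$ and put $L=(2Am/T_m(t))^{1/\gamma}$. By Lemma A.1(a), $L>t$ and $p:=\mu_m(t<\|\xi\|\le L)\ge T_m(t)/2$.

Consider two independent vectors, uniform on the spheres of radii $a$ and $b$. The cosine $y$ of their angle has density proportional to $(1-y^2)^{(d-3)/2}$ on $(-1,1)$. At a point of norm $\rho$, their sum therefore has density
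$$c\,(1-y^2)^{(d-3)/2}\,\frac{\rho^{2-d}}{ab},\qquad y=\frac{\rho^2-a^2-b^2}{2ab},$$
provided $|y|<1$. Suppose that $0<\rho<t$, $a,b\in(t,L]$, and $|a-b|\le\rho/2$. Then
$$\frac{3\rho^2}{8ab}\le1+y\le\frac{\rho^2}{2ab},\qquad1\le1-y\le2.$$
The density is thus at least $c\rho^{-1}(ab)^{-(d-1)/2}\ge c\rho^{-1}L^{1-d}$.

Split $(t,L]$ into at most $3L/\rho$ intervals of length at most $\rho/2$. By the Cauchy–Schwarz inequality, the norms of two independent samples from $\mu_m$ fall in a common interval with probability at least $p^2\rho/3L$. Conditioning on the two norms gives $\mu_{2m}\ge cp^2L^{-d}d\xi$ on $B(0,t)$, which proves (17).

By Lemma A.1(b), $T_m(t)\ge T_k(5t)/10$. This settles the case $j=2m$. If $j=2m+1$, apply (17) at radius $t+R_0$, where $R_0=(2A)^{1/\gamma}$, and convolve with $\mu$, using $T_1(R_0)\le1/2$. ■

**Lemma A.3 (Expansion in plane waves)** *For each $\delta\in(0,1]$ there are $\epsilon_0,B_0>0$, depending only on $\delta$ and $\mathcal D$, with the following property. Let $\epsilon\le\epsilon_0$ and $k\ge1/\epsilon_0$, and let $\Theta\ge0$ be nondecreasing with $\int_0^\infty\Theta(t)(k^2+t^2)^{-1}dt\le\epsilon$. Let $P$ be a configuration in $\mathcal D$, and let $v$ be holomorphic with $|v|\le1$ on the open $\delta$-neighborhood of $P$ in $\mathbb C^d$. Then there is $h\in L^1(\mathbb R^d)$ such that*
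$$v=\int e_\xi\,h(\xi)\,d\xi\ \text{ on }P,\qquad\int|h(\xi)|e^{\Theta(\|\xi\|)}d\xi\le B_0k^de^{2\epsilon k}.$$

*Proof:* For $t\ge k$ put $\Psi(t)=\Theta(t)+(d+1)\log(t/k)$. Define
$$t_l=\inf\{t\ge k:\Psi(t)\ge l\}\quad(l\ge1),\qquad m(t)=|\{l:t_l\le t\}|.$$
On $[k,\infty)$ we have $m\ge\Psi-1$ everywhere and $m\le\Psi$ almost everywhere. Hence
$$\sum_l\frac1{t_l}=\int_k^\infty\frac{m(t)}{t^2}\,dt\le2\epsilon+\frac{d+1}k\le(d+3)\epsilon_0.$$

Fix a smooth probability density $\chi$ supported in the unit ball. Put $c_\chi=\max\{1,\int\|\nabla\chi\|\}$ and $r_l=2ec_\chi/t_l$. Choose $\epsilon_0$ so that $2ec_\chi(d+3)\epsilon_0\le\delta/4$, which ensures $\sum_lr_l\le\delta/4$.

Let $\psi$ be the indicator of the closed real $\delta/4$-neighborhood of $P$, convolved with all the densities $r_l^{-d}\chi(\cdot/r_l)$. Then $\psi$ is smooth, equals $1$ on $P$, and is supported within distance $\delta/2$ of $P$. Let $\partial$ denote differentiation in any fixed unit direction. Placing one derivative on each of the first $q$ densities gives
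$$|\partial^q\psi|\le\prod_{l\le q}\frac{c_\chi}{r_l}=\prod_{l\le q}\frac{t_l}{2e}.$$

On the support of $\psi$, Cauchy's estimate gives $|\partial^qv|\le q!\,(2/\delta)^q$. Since $(r_l)$ is nonincreasing, $lr_l\le\delta/4$, and so $2l/\delta\le t_l/2e$. Thus $\partial^qv$ obeys the same bound as $\partial^q\psi$. Leibniz's rule and the monotonicity of $(t_l)$ yield
$$|\partial^q(\psi v)|\le\prod_{l\le q}\frac{t_l}e.$$

Let $h=(2\pi)^{-d}\widehat{\psi v}$. Fourier inversion gives the representation of $v$ on $P$. Integrating by parts $q=m(\|\xi\|)$ times in the direction of $\xi$ gives
$$|h(\xi)|\le B_1e^{-m(\|\xi\|)},$$
where $B_1$ is the volume of the real $1$-neighborhood of $\mathcal D$.

For $\|\xi\|\ge k$, it follows that $|h(\xi)|e^{\Theta(\|\xi\|)}\le eB_1(k/\|\xi\|)^{d+1}$. For $\|\xi\|<k$, we use $|h|\le B_1$ and $\Theta(k)\le2\epsilon k$, which follows from (6). Integrating over the two regions completes the proof. ■
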